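# The number of origin–destination pairs in clique and rank inequalities of four-index hub location models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Location; Hub allocation; Set packing; Rank inequalities; Facets

**Abstract.** Landete and Peiró showed that a clique of their conflict graph for four-index hub location models involves at most ten origin–destination (OD) pairs. We ask what replaces ten when each of the $n$ nodes may use at most $r$ hubs and the inequality has right-hand side $b$. We consider nonnegative integer coefficients on path variables, OD pairs with distinct ends, and hubs that handle their own traffic. If the number of hubs is free, $r$ and $b$ are fixed, and $n$ is large, the maximum is $3n+9$ for $r=b=1$, $4bn+O(1)$ for $r=1<b$, and $\lfloor\frac{10}{3}\lfloor b/r\rfloor\rfloor n+O(1)$ for $2\le r\le b$. For $b<r$ and $n\ge4\sqrt b$, it is $16b-b^{3/4+o(1)}$ as $b\to\infty$. The single allocation values are attained by facets of the packing polytope. For a fixed number $p\ge2$ of hubs, we determine exactly when the maximum is bounded, linear or quadratic in $n$.

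## 1. Introduction

Hub location problems ask for a set of transshipment nodes, the hubs, and for a route through them for the traffic of each OD pair. A basic modeling choice is the number $r$ of hubs that a node may use. Single allocation is $r=1$, multiple allocation is $r=\infty$, and the intermediate cases are due to Yaman (2011). See Espejo et al. (2026) for a recent review.

Let $V$ be a set of $n$ nodes. An OD pair is an ordered pair $(i,j)$ with $i\ne j$. In the four-index models that go back to Campbell (1994), $y_{ik}=1$ allows $i$ to use hub $k$, and $x_{ijkm}=1$ sends the traffic of $(i,j)$ through $k$ and then $m$. All variables are binary, and

$$
\begin{aligned}
&\textstyle\sum_{k,m}x_{ijkm}=1, &&(1)\\
&x_{ijkm}\le y_{ik},\quad x_{ijkm}\le y_{jm},\quad y_{ik}\le y_{kk}, &&(2)\\
&\textstyle\sum_k y_{ik}\le r, &&(3)\\
&x_{ijkm}\le 1-y_{ii}\ \ (k\ne i),\qquad x_{ijkm}\le 1-y_{jj}\ \ (m\ne j). &&(4)
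\end{aligned}
$$

Constraints (4) say that a hub handles its own traffic, a convention also used by Landete and Peiró (2024). The $p$-hub model adds $\sum_k y_{kk}=p$.

Facets and clique inequalities for such models were studied by Hamacher et al. (2004), Marín et al. (2006) and Corberán et al. (2019). Landete and Peiró (2024) noted that the known cliques of $x$-variables involved at most three OD pairs. They raised this number to ten, the maximum for their conflict graph.

In that graph, variables of different OD pairs conflict when one needs a node to be a hub and the other needs it not to be. The corresponding cliques are the weakly cross-intersecting set-pair systems of Tuza (1987). To our knowledge, the value ten also appears in that literature (see Király et al., 2012).

This conflict graph does not depend on $r$ or $p$, although its inequalities were tested on the $r$-allocation $p$-hub model. It is therefore natural to ask how many OD pairs an inequality of the model itself can link, and how the answer depends on the right-hand side.

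Delete the variables that (2) and (4) force to zero. For an integer $b\ge1$, let $\Phi(n,r,b)$ be the largest number of OD pairs appearing in a valid inequality $\sum a_{ijkm}x_{ijkm}\le b$ with nonnegative integer coefficients. Let $\Phi_p(n,r,b)$ be the same quantity for the $p$-hub model.

### Our contribution

Table 1 gives our results on $\Phi$. In its first three rows, $r$ and $b$ are fixed and $n$ is large.

**Table 1.** Maximum number of OD pairs when the number of hubs is free.

| Case | $\Phi(n,r,b)$ | Proposition |
|---|---|---|
| $r=b=1$ | $3n+9$ | 5 |
| $r=1$, $b\ge2$ | $4bn+O(1)$ | 4 |
| $2\le r\le b$ | $\lfloor\frac{10}{3}\lfloor b/r\rfloor\rfloor\, n+O(1)$ | 3 |
| $b<r$, $n\ge4\sqrt b$ | $16b-b^{3/4+o(1)}$ as $b\to\infty$ | 1 |

These values also hold for $\Phi_p$ when $2b+2\le p\le n-2b-2$. For every fixed $p\ge2$, Proposition 6 gives the thresholds for bounded, linear and quadratic growth. In particular, cliques of the $p$-hub model have boundedly many OD pairs if and only if $r\ge2$ and $p\ge4$. Four of the eight combinations $(p,r)$ tested by Landete and Peiró lie outside this range.

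Section 2 proves these results and derives facets from the constructions. Section 3 gives exact separation algorithms for two of the new families.

## 2. New rank inequalities for hub location models

The number of hubs is free unless stated otherwise.

**Notation 1.** We call $e=x_{ijkm}$ a *route* with *ends* $i,j$, and say that it *allocates* $i$ to $k$ and $j$ to $m$. We write $\langle i\to k,\,j\to m\rangle$ for either $x_{ijkm}$ or $x_{jimk}$. Let $H(e)=\{k,m\}$, let $N(e)$ be the set of ends not allocated to themselves, and let $V(e)=H(e)\cup N(e)$. The deleted variables are those with $H(e)\cap N(e)\neq\emptyset$.

**Definition 1.** A set $Y$ *supports* $e$ if $H(e)\subseteq Y$ and $N(e)\cap Y=\emptyset$. Routes $e,f$ *clash* if $H(e)$ meets $N(f)$ or $H(f)$ meets $N(e)$. A *family* is a set of routes with distinct OD pairs. It is *feasible* if some solution uses all its routes. Its *rank* is the largest size of a feasible subfamily.

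Keeping one route per OD pair of an inequality shows that $\Phi$ and $\Phi_p$ are the largest sizes of families of rank at most $b$ in the respective models.

**Lemma 1.** *A family $S$ is feasible if and only if*

- (F1) *no two of its routes clash, and*
- (F2) *it allocates no node to more than $r$ hubs.*

*In the $p$-hub model one must add*

- (F3) $|\bigcup_{e\in S}H(e)|\le p\le n-|\bigcup_{e\in S}N(e)|$.

*Hence $\Phi_p=\Phi$ if $2b+2\le p\le n-2b-2$.*

**Proof.** Necessity is immediate. Conversely, open a nonempty set of hubs supporting all of $S$, of size $p$ if required. Allocate hubs to themselves. Allocate every other node as $S$ prescribes, or to an arbitrary hub if $S$ prescribes nothing. The remaining OD pairs can use these allocations. For the last claim, (F3) holds for any $b+1$ routes. □

### 2.1. Right-hand sides smaller than $r$

The bound $16b$ below is Tuza's (1987) averaging argument. Our refinement splits nodes by degree as in Räty and Tomon (2024), who obtain the exponent $3/4$ for cuts of linear hypergraphs. It then biases variables in the spirit of Barak et al. (2015) and controls large values as in Charikar and Wirth (2004).

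We use Bonami's inequality (O'Donnell, 2014, Chapter 9): a polynomial $f$ of degree at most three in independent uniform signs satisfies $\|f\|_t\le(t-1)^{3/2}\|f\|_2$ for $t\ge2$.

**Proposition 1.** *Let $b<r$. Then $\Phi(n,r,b)\le16b$. There are absolute constants $c_1,c_2>0$ such that, if $b$ is large and $n\ge4\sqrt b$, then*

$$16b-c_1b^{3/4}\le\Phi(n,r,b)\le16b-c_2\frac{b^{3/4}}{(\log b)^{3/2}}.$$

**Proof.** Any $b+1$ routes satisfy (F2). So a family has rank at most $b$ exactly when no set supports more than $b$ of its routes. A uniformly random set supports each route with probability at least $1/16$, which gives $\Phi\le16b$.

*Lower bound.* Take $q\ge4$ nodes. Independently give each of their $q(q-1)$ OD pairs two distinct random hubs among the other $q-2$ nodes. The expected number of routes supported by a given set of $y$ of these nodes is

$$\frac{(q-y)(q-y-1)\,y(y-1)}{(q-2)(q-3)}\le\frac{q^2(q-2)}{16(q-3)}\le\frac{q^2}{16}+q^{3/2}.$$

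By Hoeffding's inequality, the expectation is exceeded by more than $q^{3/2}$ with probability at most $e^{-2q}$. There are $2^q$ sets, so some family has rank at most $q^2/16+2q^{3/2}$. The largest $q$ for which this is at most $b$ satisfies $q\le4\sqrt b$ and $q(q-1)\ge16b-O(b^{3/4})$.

*Upper bound.* Let $Q$ have rank at most $b$ and size $M$. We may assume $8b\le M\le16b$. Add new nodes, each private to one route, so that $|H(e)|=|N(e)|=2$ for all $e$. Still no set supports more than $b$ routes, and every pair of nodes equals $N(e)$ for at most two routes.

Put $\Delta=8\sqrt M$, and let $L$ consist of the nodes lying in $H(e)$ for more than $\Delta$ routes. Then $|L|\le\sqrt M/4$, so at most $M/16$ routes have $N(e)\subseteq L$. Suppose that at least $3M/4$ routes have $H(e)\subseteq L$. Then at least $11M/16$ routes are each supported by a random subset of $L$ with probability at least $1/8$. Hence $M\le128b/11$ and we are done.

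Otherwise, at least $M/4$ routes have a hub $h(e)\notin L$. By averaging, there is a set $U$ such that $U\cap V(e)=\{h(e)\}$ for at least $M/64$ of them. The triple $T(e)=V(e)\setminus\{h(e)\}$ contains $N(e)$, so each triple arises at most six times. Choose a set $R$ of at least $M/384$ of these routes with distinct triples.

The multilinear polynomial

$$g(z)=\sum_{e\in Q}\ \prod_{v\in H(e)}(1+z_v)\prod_{v\in N(e)}(1-z_v)$$

is at most $16b$ on sign vectors, and hence whenever all $|z_v|\le1$. Put $t=4+2\log_2M$ and $\lambda=1/(2t^{3/2}\sqrt\Delta)$. Let $z_v$, $v\notin U$, be independent uniform signs, and set

$$z_v=\lambda\sum_{e\in R:\,h(e)=v}\ \prod_{u\in T(e)}z_u\qquad(v\in U).$$

Every coordinate is an odd function of the signs, so the monomials of $g$ of odd degree have mean zero. So do those of degree two, because distinct coordinates involve distinct products of signs. The degree-four part is $\sum_{e\in Q}\prod_{v\in V(e)}z_v$. Each of its terms has nonnegative mean, and the mean is $\lambda$ for $e\in R$. Thus

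$$\mathbb E\,g\ge M+\lambda M/384 .$$

For $v\in U$ we have $\|z_v\|_2\le\lambda\sqrt\Delta$, so $\mathbb E|z_v|^t\le2^{-t}$ by Bonami's inequality. At most $M$ of these coordinates are not identically zero. If $\mu=\max_{v\in U}|z_v|>1$, then $g\le16M\mu^4\le16M\mu^t$. So in all cases $g\le16b+16M\sum_{v\in U}|z_v|^t$, and

$$\mathbb E\,g\le16b+16M^22^{-t}=16b+1.$$

Therefore $16b-M\ge\lambda M/384-1$, which has order $b^{3/4}/(\log b)^{3/2}$. □

### 2.2. Inequalities from digraphs

Let $\Gamma$ be a loopless digraph on $X\subset V$ with outdegrees at most two. Let $\sigma$ be a cyclic permutation of $Z=V\setminus X$, where $|Z|\ge2$. Define

$$Q(\Gamma)=\{\langle v\to k,\ \sigma(k)\to m\rangle:\ vm\text{ an arc of }\Gamma,\ k\in Z\}.$$

If two arcs leave $v$, we make $v$ the origin for one and the destination for the other. All OD pairs are then distinct.

Call a set of arcs *admissible* if no node is both a head and a tail in it and, when $r=1$, its tails are distinct. We use three digraphs:

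- The *triangle* is the directed cycle of length three.
- The *pentagon* has node set $\mathbb Z_5$ and arcs from $i$ to $i+1$ and $i+2$.
- The *$b$-necklace*, for $b\ge2$, has nodes $u_i,v_i$ ($i\in\mathbb Z_b$). Its $i$th block of arcs is $u_iv_i,\ v_iu_i,\ u_iu_{i+1},\ v_iv_{i+1}$.

The pentagon is a standard extremal example for directed cuts (see Alon et al., 2007). The necklace corresponds to known hypergraphs with large transversal number (see Henning and Yeo, 2008).

**Proposition 2.** *The inequality*

$$\sum_{e\in Q(\Gamma)}x_e\le b\tag{5}$$

*is valid in the following cases:*

- (a) *$\Gamma$ is the triangle and $b=r$, with $3(n-3)$ OD pairs;*
- (b) *$\Gamma$ is the pentagon, $r\ge2$ and $b=3r$, with $10(n-5)$ OD pairs;*
- (c) *$\Gamma$ is the $b$-necklace and $r=1$, with $4b(n-2b)$ OD pairs.*

**Proof.** In a feasible subfamily, each arc contributes at most $r$ routes. Its tail is then a non-hub and its head a hub. If $r=1$, two routes from different arcs leaving $v$ would have the same $k$, and so would allocate $\sigma(k)$ to two hubs. Hence the contributing arcs form an admissible set.

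In the triangle, such a set has at most one arc. In the pentagon, at most six arcs join the set of tails to its complement. Exactly half of them leave the set, since indegrees equal outdegrees.

In the necklace, a block contributes more than one arc only if it contributes exactly $u_iu_{i+1}$ and $v_iv_{i+1}$. The next block then contributes none, so there are at most $b$ arcs. □

### 2.3. Optimality of the constructions

In this subsection $r\le b$ are fixed and $Q$ has rank at most $b$. The *bundle* $Q_{vk}$ consists of the routes of $Q$ that allocate $v$ to $k$.

**Lemma 2.** *Every bundle has at most $32b$ routes. Some set $C$ of at most $32b$ nodes contains an end of every route of $Q$.*

**Proof.** A subfamily satisfying (F2) has at most $16b$ routes, since some set supports at least a sixteenth of it. At least half the routes of $Q_{vk}$ can be chosen with distinct ends other than $v$, and these satisfy (F2). So does a maximal subfamily with pairwise disjoint sets of ends. Let $C$ consist of its ends. □

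Put $\ell=1300br$ and $\kappa=32b\,\ell^{16}$.

**Definition 2.** A *blade* of width $w\in\{1,2\}$ at $v$ is a list of $w$ different routes $\langle v\to k,\,j_s\to m_s\rangle$, $1\le s\le w$, from one bundle. A *fan* consists of $\ell$ such blades from different bundles at $v$, such that each coordinate $k,j_s,m_s$ is either constant or takes $\ell$ different values. The constant values are the *targets*. The values of the nonconstant coordinates of a blade form its *petal*.

Only the $m_s$ can be constant, because at most two routes have the same ends. A target differs from $v$, because $m_s=v$ forces $k=v$. Each node lies in at most five petals of a fan, so any set of fewer than $\ell/5$ nodes is missed by some petal.

**Lemma 3.** *If $v$ is an end of more than $\kappa$ routes, it has a fan of width one. If it is an end of more than $n+\kappa$ routes, it has a fan of width two.*

**Proof.** By Lemma 2, more than $\ell^{16}$ bundles at $v$ have at least one route, respectively two routes. Choose a blade from each. Among any $t^2$ blades there are $t$ on which a given coordinate is constant or injective. Apply this to the at most four coordinates other than $k$. □

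Let $D$ be the set of nodes of $C$ that have a fan. For each $v\in D$ fix a fan of the largest width $w_v$, and put $W=\sum_{v\in D}w_v$. Lemmas 2 and 3 give

$$|Q|\le Wn+32b\kappa.\tag{6}$$

Let $D^+$ consist of $D$ and all targets. Call $v\in D$ *free* if some $m_s$ in its fan is nonconstant. Otherwise $v$ has $w_v$ targets, counted with multiplicity. Call $v$ *heavy* if it has two equal targets.

For $Y\subseteq D^+$, define the *score* of $v\in D$ as follows:

- A node in $Y$ scores 0.
- A free node outside $Y$ scores 1.
- Any other node scores the number of its targets in $Y$, with multiplicity. As an exception, if $r=1$ and it has two different targets in $Y$, it scores 1.

**Lemma 4.** *For every $Y\subseteq D^+$, the total score is at most $\lfloor b/r\rfloor$.*

**Proof.** Greedily choose $r$ blades from each fan so that the petals are disjoint from each other and from $D^+$. This is possible because at most $96b+160br<\ell/5$ nodes must be avoided.

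From each chosen blade at $v\notin Y$, take as many routes as $v$ scores. If $v$ is free, take a route with nonconstant $m_s$. Otherwise take routes with targets in $Y$. It suffices to show that the resulting family is feasible.

A node of $D^+$ is used as a hub only if it is in $Y$, and as a non-hub only if it is not. Every other node occurs in at most one blade. If two routes of a blade are taken, both have $k$ as their only hub outside $D^+$, so they do not clash. This gives (F1).

Each $v\in D$ is allocated to at most $r$ hubs. A petal node is allocated to at most two, and to two only if two routes with different targets are taken from its blade. That does not happen when $r=1$. This gives (F2). □

The next proof uses the coloring argument for directed cuts of Alon et al. (2007).

**Proposition 3.** *For fixed $2\le r\le b$, we have $\Phi(n,r,b)=\lfloor\frac{10}{3}\lfloor b/r\rfloor\rfloor\,n+O(1)$.*

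**Proof.** Write $\lfloor b/r\rfloor=3q+t$ with $0\le t\le2$. Let $\Gamma$ be the disjoint union of $q$ pentagons and $t$ triangles. It has $10q+3t=\lfloor\frac{10}{3}\lfloor b/r\rfloor\rfloor$ arcs. By the proof of Proposition 2, $Q(\Gamma)$ has rank at most $b$.

For the upper bound, draw an arc from each non-free $v\in D$ to each of its targets. Outdegrees are at most two, so every subgraph has a node of degree at most four. Hence $D^+$ has a proper coloring with five colors.

Let $Y$ be the union of two random color classes. An arc has its tail outside $Y$ and its head in $Y$ with probability $3/10$. A free node is outside $Y$ with probability $3/5\ge3w_v/10$. So the expected total score is at least $3W/10$. Since $W$ is an integer, Lemma 4 and (6) finish the proof. □

For single allocation we need the following theorem of Tuza (1990) and Chvátal and McDiarmid (1992). A 3-uniform hypergraph with $\nu$ vertices and $\eta$ edges has a *transversal*, a set meeting every edge, of size at most $(\nu+\eta)/4$.

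**Lemma 5.** *Consider a hypergraph with $n_1$ vertices of weight 1 and $n_2$ of weight 2. Its edges, possibly repeated, have size 3, 2 or 1, and cost 1, 2 or 4 respectively. If their total cost is $c$, some transversal has weight at most $(n_1+4n_2+c)/4$.*

**Proof.** Use induction on $n_2$. If $n_2=0$, enlarge each edge to size three with new private vertices. The numbers of vertices and edges now sum to at most $n_1+c$. Apply the theorem, and replace any new vertex in the transversal by an old vertex of its edge.

Otherwise, let $v$ have weight 2 and let $d$ be the total cost of its edges. If $d\ge4$, put $v$ in the transversal and delete it with its edges. The bound drops by at least 2, as required. If $d\le3$, then $\{v\}$ is not an edge. Remove $v$ from the vertex set and from its edges. Their costs double, so the bound changes by $(d-4)/4<0$. □

**Proposition 4.** *For fixed $b\ge2$, we have $\Phi(n,1,b)=4bn+O(1)$.*

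**Proof.** Proposition 2(c) gives the lower bound.

For the upper bound, give weight 2 to the heavy nodes of $D$ and weight 1 to the others. For each non-free $v$ whose targets all lie in $D$, form an edge consisting of $v$ and its targets. Let $Y$ be the union of $D^+\setminus D$ and the transversal from Lemma 5.

Every node of $D\setminus Y$ is free or has a target in $Y$, so it scores its weight. The total score is therefore at least

$$n_1+2n_2-\frac{n_1+4n_2+c}{4}=\frac{3n_1+4n_2-c}{4}.$$

Charge each edge to the node that created it. A free node contributes 3 to the last numerator, and a heavy node at least $4-2$. Any other node contributes at least $3-1$ if $w_v=2$, and at least $3-2$ if $w_v=1$. So every $v$ contributes at least $w_v$. Lemma 4 gives $W\le4b$, and (6) applies. □

Cliques are an exception to this formula, and for them we obtain the exact value.

**Proposition 5.** *We have $\Phi(n,1,1)\ge3n+9$ for $n\ge15$, with equality for all sufficiently large $n$.*

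**Proof.** By Lemma 1, two routes of a family are incompatible exactly when they clash or allocate a common end to different hubs.

*Construction.* Take a directed triangle on $X$, and write $v^+$ and $v^-$ for the successor and predecessor of $v$. Choose distinct $a_0,a_1,a_2,d\in Z$. Choose six nodes $k\in Z$ with disjoint pairs $\{k,\sigma(k)\}$, and split them into three pairs $K_v$, $v\in X$. For each $v\in X$ take:

1. $\langle v\to k,\ \sigma(k)\to v^+\rangle$ for $k\in Z$, with origin $v$;
2. $\langle v\to v^-,\ d\to v^+\rangle$, with destination $v$;
3. $\langle v\to v^+,\ a_t\to a_{t+1}\rangle$ for $t\in\mathbb Z_3$, with destination $v$;
4. $\langle v\to k,\ v^-\to\sigma(k)\rangle$ for $k\in K_v$, one in each direction.

This gives $3(n-3+1+3+2)=3n+9$ distinct OD pairs.

Routes of types 1–3 at $v$ have non-hub $v$ and hub $v^+$, so those at different nodes clash. Those at the same $v$ allocate it differently, except for the three of type 3, which clash pairwise.

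A route of type 4 at $v$ clashes with types 1–3 at $v^-$ and $v^+$. Among types 1–3 at $v$, only one route allocates $v$ to the same hub $k$, and these two clash at $\sigma(k)$. Finally, two routes of type 4 share an end and have disjoint hub sets.

*Upper bound.* Let $Q$ have rank one. We first prove two claims.

(A) *Every bundle has at most three routes.* Represent $\langle u\to k,\,j\to m\rangle\in Q_{uk}$ by the arc $jm$. Routes with the same head are compatible. Routes with different tails are incompatible only if the head of one is the tail of the other.

Suppose there are four routes. If their tails are distinct, at most four of the six pairs are incompatible. Otherwise two of them are $jm_1$ and $jm_2$ with $m_1\ne m_2$. Each remaining route has a tail other than $j$, so it must have head $j$. These two routes are then compatible, a contradiction.

(B) *For $u\ne v$, at most $n+1$ routes have $u\in N(e)$ and $v\in H(e)$.* At most three allocate $u$ to $v$, by (A). For each $k\notin\{u,v\}$ there is at most one route $\langle u\to k,\,j\to v\rangle$, since any two are compatible.

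By (6), for large $n$ we may assume $W\ge3$. Lemma 4 shows that no node is heavy. For distinct $u,v\in D$, apply it with $Y=D^+\setminus\{u,v\}$. One of the two nodes, say $u$, scores zero. It then has width one and target $v$, and we write $u\Rightarrow v$.

Each $u$ has at most one such $v$. So either $|D|=3$ and $\Rightarrow$ is a directed triangle, or $D=\{u,v\}$ with $u\Rightarrow v$ and $w_v=2$.

If $u\Rightarrow v$, each $e\in Q$ is incompatible with a blade at $u$ whose petal misses $V(e)$. This forces

$$u\in V(e)\quad\text{or}\quad v\in N(e).\tag{7}$$

Suppose $|D|=3$. If $N(e)\cap D=\emptyset$, then (7) gives $D\subseteq H(e)$, which is impossible. At most six routes have $|N(e)\cap D|=2$. If $N(e)\cap D=\{v\}$, then (7) for $v^+\Rightarrow v^-$ gives $v^+\in H(e)$. By (B), $|Q|\le6+3(n+1)=3n+9$.

Suppose $D=\{u,v\}$. At most $2n-2$ routes have $v$ as an end. By (7), every other route $e$ falls into one of three cases.

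- *$v\notin V(e)$.* Take a blade at $v$ whose petal misses $V(e)$. Its two routes are incompatible with $e$ only if $m_1,m_2$ are targets lying in $N(e)$. They are distinct because $v$ is not heavy. This allows at most two routes $e$.
- *$v\in H(e)$ and $u\in N(e)$.* There are at most $n+1$ such routes, by (B).
- *$H(e)=\{u,v\}$.* Routes $\langle i\to u,\,j\to v\rangle$ and $\langle i'\to u,\,j'\to v\rangle$ are incompatible only if $j=i'$ or $j'=i$. So their nodes $i$ are distinct, and their number $t$ satisfies $\binom t2\le t$. Thus $t\le3$.

In this case $|Q|\le3n+4$. □

### 2.4. A prescribed number of hubs

We use two classical facts. For fixed $p$, there are graphs on $\nu$ vertices with $\Omega(\nu^{1+1/p})$ edges and no cycle of length at most $p$ (by the deletion method of Erdős, 1959). For fixed $\varepsilon>0$ and a fixed bipartite graph $F$ on $p$ vertices, every large graph with $\nu$ vertices and at least $\varepsilon\nu^2$ edges has $\Omega(\nu^p)$ copies of $F$ (Erdős and Simonovits, 1983). The walk argument below resembles those used for rainbow Turán problems (Janzer, 2023).

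**Proposition 6.** *Fix $p\ge2$, $r$ and $b$, and put*

$$b_1=\min\{r,\lfloor p/2\rfloor\},\qquad b_2=\lfloor p/2\rfloor\min\{r,\lceil p/2\rceil\}.$$

*As $n\to\infty$, the quantity $\Phi_p(n,r,b)$ is*

- (a) *bounded if $b<b_1$;*
- (b) *$\Theta(n)$ if $b_1\le b<\min\{p-1,b_2\}$;*
- (c) *$\Omega(n^{1+1/p})$ and $o(n^2)$ if $p-1\le b<b_2$;*
- (d) *$\Theta(n^2)$ if $b\ge b_2$.*

**Proof.** *Lower bounds.* The triangle family has rank at most $r$. A family of $\lfloor n/4\rfloor$ routes on disjoint sets of four nodes has rank at most $\lfloor p/2\rfloor$. These give the lower bound in (b).

For (c), take a graph without cycles of length at most $p$ on $\lfloor n/2\rfloor$ nodes. Use its edges as hub pairs, with distinct OD pairs among the other nodes. Any $p$ hubs span a forest, so the rank is at most $p-1$.

For (d), take distinct nodes $i_s,j_s,k_s,m_s$, $1\le s\le n/4$, and all routes $x_{i_tj_sk_sm_t}$. The hub pairs of a feasible subfamily form a bipartite graph with at most $p$ vertices and degrees at most $r$. Such a graph has at most $b_2$ edges.

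*Upper bounds.* If $b<\lfloor p/2\rfloor$, then $\Phi_p=\Phi$ for large $n$. This proves (a), and also (b) when $r=1$.

Now let $Q$ have rank at most $b$, with $n\ge p+2b+2$. At the cost of a factor 16, assume that no two routes clash. At most $b$ routes have a given one-element hub set. At most $4b$ have hub set $\{k,m\}$, since each agrees with a random allocation of all nodes to $k$ or $m$ with probability $1/4$.

Keep one route for each two-element hub set that occurs. These routes form the edges of a simple graph $G$, and it suffices to bound its number of edges.

Let $b<b_2$, and suppose that $G$ has at least $\varepsilon n^2$ edges. Take a bipartite graph $F$ with parts of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$, with $b_2$ edges and degrees at most $r$. Every copy of $F$ in $G$ violates (F2), so it has $r+1$ edges whose routes share an end. These edges form neither a star nor a triangle, so two of them are disjoint.

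There are $O(n^3)$ pairs of routes with a common end, and two disjoint edges lie in $O(n^{p-4})$ copies of $F$. This gives $O(n^{p-1})$ copies, a contradiction for large $n$. So (c) holds.

Finally, let $r\ge2$ and $b\le p-2$. A bundle has at most $2b$ routes, since otherwise $b+1$ of them with distinct other ends would be feasible. If $G$ has at least $dn$ edges, it has a subgraph of minimum degree at least $d$. In this subgraph take a stationary random walk $v_0,\dots,v_{b+1}$.

The walk repeats a vertex with probability $O(1/d)$. Given the earlier steps, the route of step $t$ allocates an end of an earlier route to $v_{t-1}$ with probability at most $(2b)^2/d$. By reversibility, the same bound holds for the probability that it allocates an end of a later route to $v_t$.

For large $d$, some walk avoids all these events. No node is an end of three of its routes, since the middle one would allocate that node to $v_{t-1}$ or $v_t$. The $b+1$ routes therefore satisfy (F2) and use $b+2\le p$ hubs. They are feasible, a contradiction. So $G$ has $O(n)$ edges, which proves (b). □

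### Illustrative example

The triangle inequalities do not follow from the standard single allocation relaxation, even after adding every inequality valid for multiple allocation.

**Example 1.** Let $r=1$. Take a directed triangle on $X$ and four more nodes $k_1,k_2,j_1,j_2$. With $\sigma(k_t)=j_t$, Proposition 2(a) implies

$$\sum_{v\in X}\big(x_{vj_1k_1v^+}+x_{vj_2k_2v^+}\big)\le1.\tag{8}$$

For each $c\in X$, form a multiple allocation solution with hubs $c,k_1,k_2$. Nodes $j_1,j_2$ use $c$. Node $c^-$ uses $k_1$ and node $c^+$ uses $k_2$, except that they exchange hubs for the traffic they send to $j_2$.

The average $\hat x$ of the three solutions satisfies every inequality in $x$ that is valid for multiple allocation, including the cliques of Landete and Peiró's conflict graph. Put

$$\hat y_{vv}=\hat y_{vk_t}=\hat y_{j_tv}=\tfrac13\quad(v\in X),\qquad \hat y_{k_tk_t}=1,$$

with all other entries zero. Then

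$$\sum_m\hat x_{ijkm}=\hat y_{ik},\qquad\sum_k\hat x_{ijkm}=\hat y_{jm},\qquad\sum_k\hat y_{ik}=1,\qquad\hat y_{ik}\le\hat y_{kk}.$$

So $(\hat x,\hat y)$ lies in the relaxation of Skorin-Kapov et al. (1996) with $p=3$. Yet all six variables in (8) equal $1/3$, and their sum is 2.

### Lifting the new inequalities to facets

The *packing polytope* $P$ is the convex hull of the incidence vectors of feasible families. It corresponds to relaxing (1) to an inequality.

Feasible families form an independence system, so sequential lifting applies (Nemhauser and Trotter, 1974; Padberg, 1975). If $\sum_{e\in Q}x_e\le b$ defines a facet of the restriction of $P$ to $Q$, it extends to a facet of $P$ with the same right-hand side and nonnegative integer coefficients.

**Proposition 7.** *For fixed $r,b$ and large $n$, the three inequalities of Proposition 2 and the clique of Proposition 5 lift to facets of $P$.*

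**Proof.** For the clique, the restriction of $P$ is a simplex and the claim is immediate. For (5), suppose that $\sum_{e\in S}\pi_e$ takes the same value on all feasible $S\subseteq Q(\Gamma)$ of size $b$. We must show that $\pi$ is constant.

Call an admissible set of $b/r$ arcs *tight*. For each of its tails choose $r$ nodes $k\in Z$, with all pairs $\{k,\sigma(k)\}$ disjoint. The corresponding $b$ routes are feasible.

Suppose that an arc is the only one with its tail in some tight set. Exchanging one of its nodes $k$ for another shows that $\pi$ is constant on the routes of that arc. The tight sets listed below show that every arc has this property. So we may treat $\pi$ as a function on arcs, with the same sum on all tight sets.

In the triangle, each single arc is tight, so $\pi$ is constant.

In the pentagon, the sets $\{02,12,13\}$, $\{01,23,24\}$, $\{02,12,34\}$ and their rotations are tight. Let $s_i$ and $l_i$ be the values on the arcs from $i$ to $i+1$ and to $i+2$. Then all the sums

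$$l_i+s_{i+1}+l_{i+1},\qquad s_i+s_{i+2}+l_{i+2},\qquad l_i+s_{i+1}+s_{i+3}$$

are equal. The first and third give $l_{i+1}=s_{i+3}$. The second, together with the first at $i+1$, gives $l_{i+1}=s_i$. So $\pi$ is constant.

In the necklace, any choice of $u_iv_i$ or $v_iu_i$ from each block is tight. The arc of block $i$ may be replaced by $u_iu_{i+1}$ if block $i+1$ uses $v_{i+1}u_{i+1}$, and symmetrically by $v_iv_{i+1}$. So $\pi$ takes one value $\pi_i$ on block $i$. Replacing the arcs of blocks $i$ and $i+1$ by $u_iu_{i+1}$ and $v_iv_{i+1}$ gives $\pi_i=\pi_{i+1}$. □

## 3. Separation algorithms

The triangle and pentagon inequalities belong to larger families that are easy to separate. For each arc $vm$ of $\Gamma$ and each $k\ne v$, choose any route $e(v,m,k)=\langle v\to k,\,j\to m\rangle$, where $j$ may depend on $v,m,k$. Consider

$$\sum_{vm\in\Gamma}\ \sum_{k\ne v}x_{e(v,m,k)}\le\begin{cases}r&\text{if }\Gamma\text{ is a triangle},\\ 3r&\text{if }\Gamma\text{ is a pentagon}.\end{cases}\tag{9}$$

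**Proposition 8.** *Inequalities (9) are valid for every finite $r$, with or without a prescribed number of hubs. They can be separated exactly in $O(n^4)$ arithmetic operations for triangles and $O(n^5)$ for pentagons.*

**Proof.** In a solution, each inner sum is at most $r$. It vanishes unless $v$ is a non-hub and $m$ is a hub. As in Proposition 2, this holds for at most one arc of a triangle and three arcs of a pentagon.

Given $\hat x$, compute for all $v\ne m$

$$\omega_{vm}=\sum_{k\ne v}\ \max_{j\ne v}\ \max\{\hat x_{vjkm},\hat x_{jvmk}\},$$

ignoring deleted variables. This takes $O(n^4)$ operations. For a given $\Gamma$, the largest left-hand side of (9) is $\sum_{vm\in\Gamma}\omega_{vm}$. It remains to enumerate the $O(n^3)$ triangles or the $O(n^5)$ pentagons. □

For triangles, the running time is linear in the number of variables.

## 4. Conclusions

When the number of hubs is free, the number of OD pairs in an inequality is bounded independently of $n$ exactly when $b<r$. For $b\ge r$ it grows linearly, and we have found the slope in every case. Under single allocation and for large $n$, the ten pairs of Landete and Peiró become $3n+9$.

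We have not determined the additive constants in Propositions 3 and 4, the logarithmic factor in Proposition 1, or the exact order in Proposition 6(c). The facet results concern the packing polytope. The inequalities have not been tested computationally.

## References

Alon, N., Bollobás, B., Gyárfás, A., Lehel, J., & Scott, A. (2007). Maximum directed cuts in acyclic digraphs. *Journal of Graph Theory*, 55, 1–13.

Barak, B., et al. (2015). Beating the random assignment on constraint satisfaction problems of bounded degree. In *Proceedings of APPROX/RANDOM*.

Campbell, J. (1994). Integer programming formulations of discrete hub location problems. *European Journal of Operational Research*, 72, 387–405.

Charikar, M., & Wirth, A. (2004). Maximizing quadratic programs: Extending Grothendieck's inequality. In *Proceedings of FOCS*.

Chvátal, V., & McDiarmid, C. (1992). Small transversals in hypergraphs. *Combinatorica*, 12, 19–26.

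Corberán, A., Landete, M., Peiró, J., & Saldanha-da-Gama, F. (2019). Improved polyhedral descriptions and exact procedures for a broad class of uncapacitated p-hub median problems. *Transportation Research Part B*, 123, 38–63.

Erdős, P. (1959). Graph theory and probability. *Canadian Journal of Mathematics*, 11, 34–38.

Erdős, P., & Simonovits, M. (1983). Supersaturated graphs and hypergraphs. *Combinatorica*, 3, 181–192.

Espejo, I., Landete, M., Leal, M., & Marín, A. (2026). Hub location problems with asymmetric allocation. arXiv:2604.10307.

Hamacher, H., Labbé, M., Nickel, S., & Sonneborn, T. (2004). Adapting polyhedral properties from facility to hub location problems. *Discrete Applied Mathematics*, 145, 104–116.

Henning, M., & Yeo, A. (2008). Hypergraphs with large transversal number and with edge sizes at least 3. *Journal of Graph Theory*, 59, 326–348.

Janzer, O. (2023). Rainbow Turán number of even cycles, repeated patterns and blow-ups of cycles. *Israel Journal of Mathematics*, 253, 813–840.

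Király, Z., Nagy, Z. L., Pálvölgyi, D., & Visontai, M. (2012). On families of weakly cross-intersecting set-pairs. *Fundamenta Informaticae*, 117, 189–198.

Landete, M., & Peiró, J. (2024). Some new clique inequalities in four-index hub location models. *European Journal of Operational Research*, 318, 768–777.

Marín, A., Cánovas, L., & Landete, M. (2006). New formulations for the uncapacitated multiple allocation hub location problem. *European Journal of Operational Research*, 172, 274–292.

Nemhauser, G., & Trotter, L. (1974). Properties of vertex packing and independence system polyhedra. *Mathematical Programming*, 6, 48–61.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

Padberg, M. (1975). A note on zero-one programming. *Operations Research*, 23, 833–837.

Räty, E., & Tomon, I. (2024). Large cuts in hypergraphs via energy. arXiv:2410.01682.

Skorin-Kapov, D., Skorin-Kapov, J., & O'Kelly, M. (1996). Tight linear programming relaxations of uncapacitated p-hub median problems. *European Journal of Operational Research*, 94, 582–593.

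Tuza, Z. (1987). Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics*, 3, 75–80.

Tuza, Z. (1990). Covering all cliques of a graph. *Discrete Mathematics*, 86, 117–126.

Yaman, H. (2011). Allocation strategies in hub networks. *European Journal of Operational Research*, 211, 442–451.
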